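\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\dv}{div}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Exact Universality of Riemannian Concave Potential Maps\\ at Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which densities on a closed Riemannian manifold can be represented by a stack of smooth optimal transport layers that respect a symmetry group. A single layer is not universal once some sectional curvature is negative. We prove that a second layer removes this obstruction: on every closed manifold, the set of pairs of smooth positive densities joined by two layers is open in the \emph{weak} topology. The proof couples the two potentials through a quadratic function, which makes the resulting equation satisfy the strong Ma--Trudinger--Wang condition whatever the curvature. We deduce that any invariant smooth positive density can be mapped \emph{exactly} to any other by $k\ge4$ equivariant layers of step less than $\lambda$, as soon as $k\lambda$ exceeds the diameter of the orbit space. Here $\lambda$ is any length below an explicit geometric scale. This depth is optimal, and depends neither on the densities nor directly on the dimension. Finally, we show that on nearly flat tori two layers represent every density.
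\end{abstract}

\section{Introduction}

Let $\M$ be a closed connected Riemannian manifold of dimension $n\ge2$, and let $G$ be a closed group of isometries, possibly trivial. A basic task in the sampling of physical systems is to turn a simple $G$-invariant measure $\mu$ into a $G$-invariant target $\nu$ with an equivariant diffeomorphism. Rezende and Racani\`ere \cite{RR21} build this diffeomorphism from \emph{Implicit Riemannian Concave Potential Maps}, IRCPMs. With $c(x,z)=\half d(x,z)^2$, an invariant function $\psi$ defines
\begin{equation}\label{eq.ircpm}
\psi^c(x)=\min_z\,[c(x,z)+\psi(z)],\qquad f_\psi(x)=\exp_x(-\nabla\psi^c(x)).
\end{equation}
Functions of the form $\psi^c$ are called $c$-concave.

The architecture is motivated by McCann's theorem \cite{McC01}, which says that some map of this form pushes $\mu$ to $\nu$. However, McCann's map is only measurable, whereas a normalising flow has to be a diffeomorphism. Smoothness is governed by the Ma--Trudinger--Wang (MTW) condition \cite{MTW05}, which fails as soon as one sectional curvature is negative \cite{Loe09}. On such manifolds a single smooth layer cannot even approximate every target. In practice several layers are stacked \cite{RPR20,CAL21,RR21}. This leaves the question of what a stack of $k$ smooth layers can represent, and of how large $k$ must be.

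We show that a fixed number of layers represents every smooth positive invariant density exactly, and we find that number. Call $\max_x d(x,f(x))$ the \emph{step} of a layer $f$. Short steps are what keeps the minimisation in \eqref{eq.ircpm} local. If the sectional curvatures lie in $[-K,K]$ with $K>0$, put
\[
\lambda_0=\half\min\{\inj(\M),K^{-1/2}\},\qquad D=\diam(\M/G).
\]
The results are the following.
\begin{enumerate}
\item For every $k\ge 2$, the pairs of densities joined by $k$ layers form an open set in the weak topology (Theorem~\ref{thm.open}). So a sufficiently small Wasserstein error can be removed exactly without adding a layer, however large the error is pointwise. This is false for $k=1$ (Proposition~\ref{prop.one}).
\item If $\lambda\le\lambda_0$, $k\ge4$ and $k\lambda>D$, any two invariant smooth positive densities are joined by $k$ equivariant layers of step less than $\lambda$. If $k\lambda<D$, even approximation fails (Theorem~\ref{thm.depth}). Linear growth in the diameter is unavoidable in general, even with unrestricted steps (Proposition~\ref{prop.handles}).
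\item On a product $\M^N$, such as a system of $N$ particles or $N$ lattice links, the depth can be chosen independently of $N$ (Corollary~\ref{cor.product}).
\item On tori that are close to flat but not flat, the least universal depth is exactly two (Theorem~\ref{thm.torus}).
\end{enumerate}

The main idea comes from the implicit parametrisation. The function $\psi$ in \eqref{eq.ircpm} lives on the \emph{output} of its layer. Two consecutive layers are therefore described by two functions on the same intermediate space, and matching the densities is one equation for these two unknowns. We use the spare freedom to tie one function to the other through a quadratic $\Phi$. The second derivative of $\Phi$ then enters the MTW tensor of the remaining equation with a favourable sign, and it can be made to dominate the geometry.

\section{Related Work}

Flows built from $c$-concave potentials were developed in \cite{Sei13,RPR20,CAL21,RR21}. Their Euclidean counterparts are universal in the weak topology \cite{HCTC21}.

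{\bf Approximation of McCann's map} has been proved for discrete $c$-concave potentials \cite{CAL21} and for $c$-transforms of neural networks \cite{MCMB26}. The convergence is almost everywhere and the approximating maps need not be diffeomorphisms. The rates in \cite{MCMB26} assume that the optimal potential is regular.

{\bf Equivariant manifold flows} generated by invariant potentials approach any smooth invariant target in KL divergence, by running an ODE for unbounded time \cite[Theorem~4]{KLL21}.

{\bf Factorisation into optimal maps.} Abdelgalil and Georgiou proved that compositions of smooth optimal maps are dense in the identity component of the diffeomorphism group \cite{AG26a}, and then that they exhaust it \cite{AG26b}. With Moser's theorem \cite{Mos65}, this joins any two smooth positive densities by finitely many layers. It is the closest earlier result. It bounds the number of factors only in a $C^\infty$ neighbourhood of the identity, and it does not treat symmetries. We do not use it.

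{\bf Generated Jacobian equations} were introduced by Trudinger \cite{Tru14}; see \cite{JT18,Ran22} for existence and regularity on domains. The equation of Section~\ref{sec.two} is of this type. In near-field optics, regularity is known to depend on the height of the solution \cite{KW10}. One can also restore the MTW condition on some manifolds by changing the cost \cite{LL12}, but the resulting maps are no longer of the form \eqref{eq.ircpm}. Our second derivative estimate is the one of \cite{MTW05}. What is new is the coupling that makes its hypothesis hold for two layers with the original cost.

\section{Smooth IRCPMs}

We write $\cP$ for the set of $G$-invariant probability measures $\mu$ with a smooth positive density $\rho_\mu$. It carries the weak topology, which is metrised by the Wasserstein distance $W_1$. For a diffeomorphism $F$ we write $F^*\mu=(F^{-1})_\#\mu$, and $J_F$ is the differential of $F$. Symmetric bilinear forms are identified with self-adjoint operators.

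\subsection{Layers}

Let $I(z)\subset T_z\M$ be the open injectivity domain. For $x$ outside the cut locus of $z$, let $E(x,z):T_x\M\to T_z\M$ be the differential of $x\mapsto\exp_z^{-1}x=-\nabla_zc(x,z)$. It is invertible, and $E^\intercal$ is the differential of $z\mapsto-\nabla_xc(x,z)$. For smooth $\psi$ put
\[
X_\psi(z)=\exp_z\nabla\psi(z),\qquad H_\psi(z,x)=\nabla_z^2c(x,z)+\nabla^2\psi(z).
\]
A smooth invariant $\psi$ is \emph{admissible} if, for every $z$,
\[
\nabla\psi(z)\in I(z)\qquad\text{and}\qquad A_\psi(z):=H_\psi(z,X_\psi(z))>0.
\]
This condition is open in the $C^2$ topology. A \emph{layer} is a map $f_\psi$ with $\psi$ admissible, and $\psi^c$ is its \emph{potential}. Layers $f_1,\dots,f_k$ \emph{join} $\mu$ to $\nu$ if $(f_k\circ\dots\circ f_1)_\#\mu=\nu$. The next lemma is standard; compare \cite{Del04}.

\begin{lem}\label{lem.layer}
Let $\psi$ be admissible. Then $X_\psi$ is an equivariant diffeomorphism with inverse $f_\psi$, and $f_\psi(x)$ is the unique minimiser in \eqref{eq.ircpm}. The function $\psi^c$ is smooth, and at $x=X_\psi(z)$,
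\begin{equation}\label{eq.derivs}
J_{X_\psi}=E^{-1}A_\psi,\qquad \nabla^2\psi^c=\nabla_x^2c-E^\intercal A_\psi^{-1}E .
\end{equation}
Moreover, $X_\psi$ is itself a layer, with potential $-\psi$.
\end{lem}

\begin{proof}
Differentiating $\nabla_zc(X_\psi(z),z)+\nabla\psi(z)=0$ gives the first formula. So $X_\psi$ is a local diffeomorphism, hence a covering. It is homotopic to the identity, so it has one sheet. It is equivariant because $\psi$ is invariant.

Let $z$ minimise $c(x,\cdot)+\psi$, and let $v$ be the initial velocity of a minimising geodesic from $z$ to $x$. Then $-v$ is a supergradient of $c(x,\cdot)$ at $z$ and $-\nabla\psi(z)$ is a subgradient. They must agree, so $x=X_\psi(z)$. Hence the minimiser $z=X_\psi^{-1}(x)$ is unique, $\psi^c$ is smooth, and $\nabla\psi^c(x)=\nabla_xc(x,z)$. This shows that $f_\psi(x)=z$, and one more derivative gives the second formula.

That formula says $A_{-\psi^c}=E^\intercal A_\psi^{-1}E>0$. So $-\psi^c$ is admissible, with $X_{-\psi^c}=f_\psi$. Therefore $f_{-\psi^c}=X_\psi$, and $(-\psi^c)^c(z)=c(x,z)-\psi^c(x)=-\psi(z)$.
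\end{proof}

Conversely, every diffeomorphism $\exp(-\nabla\theta)$ with $\theta$ smooth, invariant and $c$-concave is a layer. This is because $c$ has no smooth lower support at the cut locus \cite[Proposition~2.5]{CMS01}.

A layer of step less than $\lambda_0$ can be evaluated by descent. As in \cite[Lemma~3]{RR21}, the set $\{z:c(x,z)+\psi(z)\le\psi(x)\}$ lies in the open ball of radius $2\lambda_0\le\inj(\M)$ around $x$. There the objective is smooth, and its only critical point is $X_\psi^{-1}(x)$. Its gradient flow started at $z=x$ therefore converges to $f_\psi(x)$.

\subsection{Facts from optimal transport}\label{sec.facts}

Let $\theta$ be $c$-concave. Then $\Lip\theta\le\diam\M$. Write $y\in\partial\theta(x)$ if $x$ minimises $c(\cdot,y)-\theta$. This set is never empty, and moving $x$ towards $y$ shows that
\begin{equation}\label{eq.lip}
y\in\partial\theta(x)\quad\Longrightarrow\quad d(x,y)\le\Lip\theta .
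\end{equation}
Where $\theta$ is differentiable, $\partial\theta(x)$ is the single point $T_\theta(x)=\exp_x(-\nabla\theta(x))$, and $-\nabla\theta(x)$ is the only minimising velocity from $x$ to it.

McCann's theorem \cite{McC01} states that for $\alpha\in\cP$ and any probability measure $\beta$, there is a $c$-concave $\theta$ with $(T_\theta)_\#\alpha=\beta$, and that $T_\theta$ is unique almost everywhere. Hence $\theta$ is unique once we normalise it to have mean zero. We call it the potential of $(\alpha,\beta)$ and put
\[
L(\alpha,\beta)=\Lip\theta=\operatorname*{ess\,sup}_x d(x,T_\theta(x)).
\]
If $\beta$ is invariant then so is $\theta$, by uniqueness. In that case $y\in\partial\theta(x)$ implies $d(x,y)\le d(gx,y)$ for all $g\in G$, and so
\begin{equation}\label{eq.LD}
L(\alpha,\beta)\le D.
\end{equation}

We also use the following facts from \cite{CMS01}; see also \cite{Vil09}. For $0\le t<1$, the function $t\theta$ is $c$-concave and the displacement interpolant $\alpha_t=(T_{t\theta})_\#\alpha$ is absolutely continuous. If $\beta\in\cP$, then $\theta=\psi^c$, where $-\psi$ is the potential of $(\beta,\alpha)$ up to a constant. The two optimal maps are then inverse to each other almost everywhere. So $L(\beta,\alpha)=L(\alpha,\beta)$, and the interpolation from $\beta$ to $\alpha$ is $\alpha_{1-t}$.

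\begin{lem}\label{lem.stable}
(i) If $c$-concave functions $\theta_j$ converge uniformly to $\theta$, and absolutely continuous measures $\alpha_j$ converge weakly to an absolutely continuous $\alpha$, then $(T_{\theta_j})_\#\alpha_j\to(T_\theta)_\#\alpha$.

(ii) If $\alpha\in\cP$ and $\beta_j\to\beta$, then the potentials of $(\alpha,\beta_j)$ converge uniformly to that of $(\alpha,\beta)$, and $\limsup L(\alpha,\beta_j)\le L(\alpha,\beta)$.
\end{lem}

\begin{proof}
If $y_j\in\partial\theta_j(x_j)$ and $(x_j,y_j)\to(x,y)$, then $y\in\partial\theta(x)$. So $\theta$ is $c$-concave, and any limit of the plans $(\mathrm{id},T_{\theta_j})_\#\alpha_j$ is carried by the graph of $\partial\theta$. Its first marginal is $\alpha$, so it equals $(\mathrm{id},T_\theta)_\#\alpha$. This proves (i). The convergence in (ii) follows from Arzel\`a--Ascoli, (i) and uniqueness. For the last claim, take pairs $(x_j,y_j)$ that nearly attain $L(\alpha,\beta_j)$ and apply \eqref{eq.lip} to their limit points.
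\end{proof}

\section{Solving the two-layer problem}\label{sec.two}

By Lemma~\ref{lem.layer}, any composition of two layers can be written as $X_\chi\circ X_\psi^{-1}$ with $\psi,\chi$ admissible. We fix such a pair, and $\mu_0,\nu_0\in\cP$ with $X_\psi^*\mu_0=X_\chi^*\nu_0$. Throughout this section $x$ is the input point, $z$ the intermediate point and $y$ the output point.

\subsection{Coupling the two potentials}

For constants $\varepsilon>0$ and $\kappa\ge0$, and a smooth invariant function $s$, put
\[
\Phi(t)=\varepsilon t+\half\kappa t^2,\qquad X^s=X_{\psi+\Phi\circ s},\qquad Y^s=X_{\chi-s}.
\]
We say that $s$ \emph{solves} $(\mu,\nu)\in\cP^2$ if it has mean zero, both $\psi+\Phi\circ s$ and $\chi-s$ are admissible, and
\begin{equation}\label{eq.match}
(X^s)^*\mu=(Y^s)^*\nu .
\end{equation}
The layers $(X^s)^{-1}$ and $Y^s$ then join $\mu$ to $\nu$. The function $s=0$ solves $(\mu_0,\nu_0)$.

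Let $\cJ$ be the space of 1-jets $(z,t,r)$, with $t\in\R$ and $r\in T_z\M$. The \emph{jets of $s$} are the points $(z,s(z),\nabla s(z))$. To a jet we attach
\begin{gather}
x=\exp_z\big(\nabla\psi(z)+\Phi'(t)r\big),\qquad y=\exp_z\big(\nabla\chi(z)-r\big),\label{eq.xy}\\
S=H_\psi(z,x)+\Phi'(t)H_\chi(z,y)+\kappa\,r\otimes r.\label{eq.S}
\end{gather}
Let $\cJ_0$ be the open set of jets for which $\Phi'(t)>0$, both vectors in \eqref{eq.xy} lie in $I(z)$, and $S>0$. It contains the zero section, where $S=A_\psi+\varepsilon A_\chi$.

We now move from jets at $z$ to jets at $x$. On $\cJ_0$ define
\[
\Lambda(z,t,r)=(x,a,p),\qquad a=c(x,z)+\psi(z)+\Phi(t),\qquad p=\nabla_xc(x,z).
\]
This is a diffeomorphism onto an open subset of $\cJ$, because it is inverted smoothly by
\begin{equation}\label{eq.inverse}
z=\exp_x(-p),\qquad \Phi(t)=a-c(x,z)-\psi(z),\qquad \Phi'(t)\,r=-\nabla_zc(x,z)-\nabla\psi(z).
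\end{equation}
So $z,t,r,y$ and $S$ are smooth functions of $(x,a,p)\in\Lambda(\cJ_0)$, and so are
\begin{align*}
\cA(x,a,p)&=\nabla_x^2c(x,z)-E(x,z)^\intercal S^{-1}E(x,z),\\
\ell(x,a,p)&=\ln\frac{\Phi'(t)^n\,|\det E(x,z)|\,|\det E(y,z)|\,\rho_\mu(x)}{\rho_\nu(y)\det S}.
\end{align*}
Note that $\cA$ does not depend on the densities.

\begin{lem}\label{lem.MA}
Let $s$ solve $(\mu,\nu)$ with jets in $\cJ_0$. Put $\varphi=(\psi+\Phi\circ s)^c$, $A=A_{\psi+\Phi\circ s}$ and $B=A_{\chi-s}$. Then $\Lambda$ maps the jets of $s$ to those of $\varphi$, we have $S=A+\Phi'(s)B$, and
\begin{equation}\label{eq.MA}
W:=\cA(x,\varphi,\nabla\varphi)-\nabla^2\varphi=E^\intercal(A^{-1}-S^{-1})E>0,\qquad \ln\det W=\ell(x,\varphi,\nabla\varphi).
\end{equation}
\end{lem}

\begin{proof}
The claim on jets follows from Lemma~\ref{lem.layer}. We have
\[
A=H_\psi(z,x)+\Phi'(s)\nabla^2s+\kappa\nabla s\otimes\nabla s,\qquad B=H_\chi(z,y)-\nabla^2s .
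\]
The Hessian of $s$ cancels in $A+\Phi'(s)B$, leaving $S$. The formula for $W$ follows from \eqref{eq.derivs}, and $W>0$ because $S>A>0$. Since $A^{-1}-S^{-1}=\Phi'(s)A^{-1}BS^{-1}$,
\[
\det W=\frac{\Phi'(s)^n\,|\det E(x,z)|^2}{\det S}\cdot\frac{\det B}{\det A}.
\]
By \eqref{eq.derivs}, equation \eqref{eq.match} reads
\begin{equation}\label{eq.jac}
\frac{\rho_\mu(x)\det A}{|\det E(x,z)|}=\frac{\rho_\nu(y)\det B}{|\det E(y,z)|}.
\end{equation}
Substituting for $\det B/\det A$ gives the result.
\end{proof}

\subsection{Creating the MTW condition}

Call a jet in $\cJ_0$ \emph{regular} if, at its image $(x,a,p)$ under $\Lambda$,
\begin{equation}\label{eq.MTW}
\frac{d^2}{dh^2}\Big|_{h=0}\cA(x,a,p+h\eta)(\xi,\xi)<0\qquad\text{for all orthonormal }\xi,\eta\in T_x\M .
\end{equation}
This is the strong MTW condition for \eqref{eq.MA}. The regular jets form an open set. The next lemma is the key step, and it assumes nothing about curvature.

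\begin{lem}\label{lem.MTW}
Choose $\varepsilon>0$ with $4\varepsilon A_\chi\le A_\psi$ everywhere. If $\kappa$ is large enough, every jet $(z,0,0)$ is regular.
\end{lem}

\begin{proof}
Let $(x,a,p)=\Lambda(z,0,0)$, which does not depend on $\kappa$. We compare $\cA$ with its value for $\kappa=0$ along the line $p+h\eta$, marking the value of $\kappa$ by a superscript. The remainders below depend on $\kappa$, but they do not contribute to the second derivative at $h=0$.

The curve $z_h=\exp_x(-p-h\eta)$ does not depend on $\kappa$. Its initial velocity $\zeta$ satisfies $\eta=-E^\intercal\zeta$. At $z$, the function $c(x,\cdot)+\psi$ has value $a$, zero gradient and Hessian $A_\psi$. So, in a parallel frame along $z_h$, the last two right-hand sides in \eqref{eq.inverse} are
\[
b_h=-\half h^2A_\psi(\zeta,\zeta)+O(h^3),\qquad q_h=-hA_\psi\zeta+O(h^2).
\]
Both are independent of $\kappa$. Solving \eqref{eq.inverse} gives
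\[
\Phi'(t)=\varepsilon+\frac{\kappa}{\varepsilon}b_h+O(h^4),\qquad r=\frac{q_h}{\varepsilon}+O(h^3).
\]
In particular $r$, and hence $y$, differ from their values for $\kappa=0$ by $O(h^3)$. By \eqref{eq.S},
\[
S^\kappa-S^0=\kappa h^2Q+O(h^3),\qquad Q=\frac{A_\psi\zeta\otimes A_\psi\zeta}{\varepsilon^2}-\frac{A_\psi(\zeta,\zeta)}{2\varepsilon}A_\chi .
\]
The other ingredients of $\cA$ depend only on $(x,z_h)$. With $\omega=(A_\psi+\varepsilon A_\chi)^{-1}E\xi$, we obtain
\begin{equation}\label{eq.gain}
\frac{d^2}{dh^2}\Big|_{0}\cA^\kappa(\xi,\xi)=\frac{d^2}{dh^2}\Big|_{0}\cA^0(\xi,\xi)+2\kappa\,Q(\omega,\omega).
\end{equation}
Orthogonality gives $0=-\langle\xi,\eta\rangle=\langle E\xi,\zeta\rangle=(A_\psi+\varepsilon A_\chi)(\omega,\zeta)$, that is, $A_\psi(\zeta,\omega)=-\varepsilon A_\chi(\zeta,\omega)$. By Cauchy--Schwarz and the choice of $\varepsilon$,
\[
Q(\omega,\omega)=A_\chi(\zeta,\omega)^2-\frac{A_\psi(\zeta,\zeta)}{2\varepsilon}A_\chi(\omega,\omega)\le-A_\chi(\zeta,\zeta)\,A_\chi(\omega,\omega).
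\]
On the compact set of triples $(z,\xi,\eta)$, the right-hand side is at most a negative constant, and the first term on the right of \eqref{eq.gain} is bounded. Neither depends on $\kappa$, so the lemma follows.
\end{proof}

\subsection{Bounding the derivatives of \texorpdfstring{$s$}{s}}

Given $(\mu_1,\nu_1)\in\cP^2$, let $(\mu_\tau,\nu_\tau)=(1-\tau)(\mu_0,\nu_0)+\tau(\mu_1,\nu_1)$ for $\tau\in[0,1]$. The following is the estimate of \cite{MTW05}. We give the proof because $\cA$ also depends on the value of $\varphi$.

\begin{lem}\label{lem.apriori}
Fix a compact set of regular jets. The functions $s$ that solve some $(\mu_\tau,\nu_\tau)$ and have their jets in this set are bounded in every $C^m$. Their tensors $A$ and $B$ are uniformly positive definite.
\end{lem}

\begin{proof}
Constants below depend on the compact set and on the densities, but not on $s$ or $\tau$. Let $W(e,e)$ attain its maximum over the unit tangent bundle at $(x,e_1)$. Complete $e_1$ to an orthonormal eigenbasis, with eigenvalues $w_1\ge\dots\ge w_n>0$. We want to bound $w_1$, so we may assume $w_1\ge1$. Put $\mathcal T=\sum_i w_i^{-1}$, and denote covariant derivatives by a semicolon. Extending $e_1$ by parallel transport along geodesics, we find at $x$
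\[
W_{11;k}=0,\qquad W_{11;ii}\le0.
\]
The definition of $W$ and the Ricci identity give
\[
\varphi_{;ki}=-w_i\delta_{ki}+O(1),\qquad \varphi_{;kii}=\varphi_{;iik}+O(1)=-W_{ii;k}+O(w_1).
\]
Let $b$ be $\ell$ or $\cA$, evaluated along the jets of $\varphi$. By the chain rule,
\begin{equation}\label{eq.chain}
b_{;k}=O(w_1),\qquad b_{;ii}=-\sum_k b_{p_k}W_{ii;k}+b_{p_ip_i}w_i^2+O(w_1).
\end{equation}
For $i=1$ the sum vanishes. Differentiating \eqref{eq.MA} once and twice, and using the concavity of $\ln\det$, we get
\begin{equation}\label{eq.diffMA}
\sum_i\frac{W_{ii;k}}{w_i}=O(w_1),\qquad \sum_i\frac{W_{ii;11}}{w_i}\ge\ell_{;11}\ge-Cw_1^2 .
\end{equation}
Since $\varphi_{;11ii}-\varphi_{;ii11}=O(w_1)$, formula \eqref{eq.chain} also gives
\[
W_{11;ii}-W_{ii;11}=-\sum_k(\cA_{11})_{p_k}W_{ii;k}-(\cA_{ii})_{p_1p_1}w_1^2+O(w_i^2+w_1).
\]
By \eqref{eq.MTW} and compactness, $(\cA_{ii})_{p_1p_1}\le-c_0<0$ for $i\ge2$. Divide by $w_i$, sum over $i$ and use \eqref{eq.diffMA}. The term containing $(\cA_{11})_{p_1p_1}$ contributes only $O(w_1)$, so
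\[
0\ge\sum_i\frac{W_{11;ii}}{w_i}\ge c_0w_1^2\,\mathcal T-Cw_1^2-Cw_1\mathcal T .
\]
As $\det W$ is bounded, $\mathcal T\ge w_n^{-1}\ge(w_1/C)^{1/(n-1)}$. Dividing by $w_1^2\mathcal T$ shows that $w_1$ is bounded.

Since $\det W$ is also bounded below, $W$ is bounded above and below. So \eqref{eq.MA} is a concave, uniformly elliptic equation for $-\varphi$, which is bounded in $C^2$. The Evans--Krylov theorem \cite[Theorem~17.14]{GT01} gives a $C^{2,\alpha}$ bound, and Schauder estimates then bound $\varphi$ in every $C^m$.

It remains to return to $s$. By Lemma~\ref{lem.MA}, $A$ and $B$ are bounded above, and $A^{-1}=S^{-1}+(E^\intercal)^{-1}WE^{-1}$ is bounded. Then \eqref{eq.jac} bounds $B$ from below. The map $(X^s)^{-1}=\exp(-\nabla\varphi)$ is bounded in every $C^m$ and $J_{X^s}=E^{-1}A$ is bounded, so $X^s$ is bounded in every $C^m$. Finally, $s(z)$ is the $t$-component of $\Lambda^{-1}$ applied to the jet of $\varphi$ at $X^s(z)$.
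\end{proof}

\subsection{The continuity method}

These bounds give a solution, provided the jets cannot leave the regular set.

\begin{lem}\label{lem.continuity}
Let $\Omega\subset\cJ$ be an open neighbourhood of the zero section whose closure is a compact set of regular jets. Suppose that every $s$ which solves some $(\mu_\tau,\nu_\tau)$ and has its jets in $\overline\Omega$ in fact has its jets in $\Omega$. Then some $s$ with jets in $\Omega$ solves $(\mu_1,\nu_1)$.
\end{lem}

\begin{proof}
Consider the set of $\tau$ for which there is a solution with jets in $\Omega$. It contains $0$. It is closed by Lemma~\ref{lem.apriori} and the hypothesis. We show that it is open.

Let $s$ be such a solution, and let $\rho$ be the density of $(X^s)^*\mu_\tau$. Regard the density of $(X^s)^*\mu_\tau-(Y^s)^*\nu_\tau$ as a function of $(\tau,s)$. Near our solution it is a smooth map from invariant mean-zero $C^{2,\alpha}$ functions to invariant mean-zero $C^\alpha$ functions. A variation $v$ of $s$ changes $X^s$ by $E^{-1}\nabla(\Phi'(s)v)$, which equals $J_{X^s}A^{-1}\nabla(\Phi'(s)v)$. Likewise it changes $Y^s$ by $-J_{Y^s}B^{-1}\nabla v$. Taking Lie derivatives, the linearisation is
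\[
\mathcal Lv=\dv\big(\rho A^{-1}\nabla(\Phi'(s)v)+\rho B^{-1}\nabla v\big)=\dv(P\nabla v+vZ),
\]
where $P=\rho\,(\Phi'(s)A^{-1}+B^{-1})>0$ and $Z=\kappa\rho A^{-1}\nabla s$.

The adjoint is $\mathcal L^*\phi=\dv(P\nabla\phi)-\langle Z,\nabla\phi\rangle$. By the strong maximum principle its kernel consists of the constants. Since $\mathcal L$ has index zero, its range is the space of mean-zero functions and its kernel is spanned by one function $v_0$. If $v_0$ had mean zero, the equation $\mathcal L^*\phi=1$ would be solvable, which is impossible at a maximum of $\phi$. So $\mathcal L$ is an isomorphism between the mean-zero spaces. It commutes with $G$, so it is also an isomorphism between their invariant subspaces.

The implicit function theorem now gives solutions for nearby $\tau$. They are smooth by elliptic regularity. Admissibility and having jets in $\Omega$ are open conditions, so they persist.
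\end{proof}

\subsection{Weak perturbations of the densities}

We next show that weak closeness of the densities is enough to keep the jets near zero. No bound on the densities or their derivatives is used. Put $\Omega_\delta=\{|t|+|r|<\delta\}$.

\begin{lem}\label{lem.rigid}
Suppose that $\overline{\Omega_\delta}\subset\cJ_0$. If $s_j$ solves $(\mu_j,\nu_j)$ with jets in $\overline{\Omega_\delta}$, and $(\mu_j,\nu_j)\to(\mu_0,\nu_0)$ weakly, then $s_j\to0$ in $C^1$.
\end{lem}

\begin{proof}
We have $\Phi'>0$ on $[-\delta,\delta]$. So the inequality $A>0$ bounds $\nabla^2s_j$ from below, while $B>0$ bounds it from above. After passing to a subsequence, $s_j\to s$ in $C^1$, and the measures $(X^{s_j})^*\mu_j=(Y^{s_j})^*\nu_j$ converge weakly to some $\sigma$. It suffices to show that $s=0$.

The maps $X^s,Y^s$ are uniform limits of $X^{s_j},Y^{s_j}$, so they push $\sigma$ to $\mu_0,\nu_0$. Put
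\[
z'=X_\psi^{-1}(X^s(z)),\qquad z''=X_\chi^{-1}(Y^s(z)).
\]
When $z$ has law $\sigma$, both $z'$ and $z''$ have law $\sigma_0=X_\psi^*\mu_0=X_\chi^*\nu_0$.

By Lemma~\ref{lem.layer} and passage to the limit, $z$ minimises $c(X^s(z),\cdot)+\psi+\Phi\circ s$. On the other hand, $z'$ is the unique minimiser of $c(X^s(z),\cdot)+\psi$. Comparing the two gives $\Phi(s(z))\le\Phi(s(z'))$, with equality only if $z'=z$. The same argument for $\chi-s$ gives $s(z'')\le s(z)$. Thus
\[
s(z'')\le s(z)\le s(z').
\]
The outer terms have the same integral against $\sigma$. Hence $z'=z$ for $\sigma$-almost every $z$, and $\sigma=\sigma_0$. This measure has full support, so $X^s=X_\psi$ everywhere. As $\exp_z$ is injective on $I(z)$, we get $\nabla s=0$. Since $s$ has mean zero, $s=0$.
\end{proof}

\begin{thm}[Weak openness]\label{thm.open}
Let $k\ge2$, let the layers $f_1,\dots,f_k$ join $\mu_0\in\cP$ to $\nu_0\in\cP$, and let $\epsilon_0>0$. There is a weak neighbourhood of $(\mu_0,\nu_0)$ in $\cP^2$ in which every pair is joined by $k$ layers $\tilde f_1,\dots,\tilde f_k$ satisfying $\max_x d(\tilde f_i(x),f_i(x))<\epsilon_0$.
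\end{thm}

\begin{proof}
Pull-back by $f_k\circ\dots\circ f_3$ is a weakly continuous map of $\cP$ to itself. So we may keep these layers and assume $k=2$. Write $f_1=X_\psi^{-1}$ and $f_2=X_\chi$, and choose $\varepsilon,\kappa$ by Lemma~\ref{lem.MTW}. Then choose $\delta$ so small that $\overline{\Omega_\delta}$ consists of regular jets, and that any solution with jets in $\Omega_\delta$ gives layers within $\epsilon_0$ of $f_1,f_2$.

By Lemma~\ref{lem.rigid}, there are $W_1$-balls around $\mu_0$ and $\nu_0$ such that, for densities in these balls, any solution with jets in $\overline{\Omega_\delta}$ has its jets in $\Omega_{\delta/2}$. The balls are convex. Lemma~\ref{lem.continuity} therefore applies to every pair $(\mu_1,\nu_1)$ in them.
\end{proof}

\section{Depth of exact stacks}

\subsection{Weak approximation}

By Theorem~\ref{thm.open}, it remains to reach the target approximately. We do this by cutting the displacement interpolation into short pieces and smoothing each piece with the Riemannian convolution of Greene and Wu \cite{GW79}.

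\begin{lem}\label{lem.smooth}
Let $\theta$ be invariant, with $2\theta$ $c$-concave and $\Lip\theta<\lambda\le\lambda_0$. Then $-\theta$ is a uniform limit of admissible functions whose gradients have norm less than $\lambda$.
\end{lem}

\begin{proof}
By \eqref{eq.lip}, at each $x$ the function $\theta$ is touched from above by $\half c(\cdot,y)+\text{const}$ for some $y$ with $d(x,y)<2\lambda_0$. This support is smooth at $x$. By Hessian comparison, its Hessian there is at most $\half\coth1<2/3$.

Let $m_r$ be a smooth radial probability density supported in the ball of radius $r$ in $\R^n$, and put
\[
\theta^r(x)=\int_{T_x\M}\theta(\exp_xv)\,m_r(v)\,dv .
\]
For small $r$ this function is smooth and invariant, and it converges uniformly to $\theta$ as $r\to0$. Along a unit-speed geodesic $\gamma$, it is an average of the functions $t\mapsto\theta(\exp_{\gamma(t)}v(t))$ with $v$ parallel and $|v|\le r$. The curves $\exp_{\gamma(t)}v(t)$ have speed $1+O(r)$ and covariant acceleration $O(r)$, uniformly. So these functions are $(\Lip\theta+O(r))$-Lipschitz. At every point they have an upper support with second derivative at most $\half\coth1+O(r)$, so they are semiconcave with that constant. For small $r$ we conclude that $|\nabla\theta^r|<\lambda$ and $\nabla^2\theta^r\le\frac23\Id$.

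At distances less than $\lambda_0$, Hessian comparison gives $\nabla^2c\ge\half\cot(\half)\,\Id>\frac9{10}\Id$. So $-\theta^r$ is admissible.
\end{proof}

\begin{lem}\label{lem.approx}
Let $\alpha,\beta\in\cP$, $m\ge2$, $\lambda\le\lambda_0$ and $L(\alpha,\beta)<m\lambda$. There is a sequence of stacks of $m$ layers of step less than $\lambda$ such that, for each $j\le m$, the push-forward of $\alpha$ by the first $j$ layers converges weakly to $\alpha_{j/m}$. Here $\alpha_1=\beta$.
\end{lem}

\begin{proof}
Write the potential of $(\alpha,\beta)$ as $\theta=\psi^c$, as in Section~\ref{sec.facts}. Put $\theta_m=\psi/m$ and $\theta_j=(\theta_{j+1})^c$ for $j<m$. These functions are invariant. Iterating the $c$-transform $i$ times replaces $c$ by $c/i$, so
\[
\theta_0=\theta/m,\qquad 2\theta_j=(2\theta_{j+2})^c\quad(j\le m-2).
\]
The $c$-transform does not increase Lipschitz constants, because a minimiser in \eqref{eq.ircpm} lies within $\Lip\psi$ of $x$. Hence $\Lip\theta_j\le L(\alpha,\beta)/m<\lambda$.

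For almost every $x$, the points $x_j=T_{j\theta/m}(x)$ minimise $\sum_jc(x_j,x_{j+1})+\theta_m(x_m)$ among chains starting at $x$. So $x_{j+1}\in\partial\theta_j(x_j)$. As $\alpha_{j/m}$ is absolutely continuous, $T_{\theta_j}$ pushes $\alpha_{j/m}$ to $\alpha_{(j+1)/m}$. By Lemma~\ref{lem.stable}(i), it suffices to approximate each of $\theta_0,\dots,\theta_{m-1}$ uniformly by potentials of layers of step less than $\lambda$.

For $j\le m-2$, Lemma~\ref{lem.smooth} gives admissible functions $\chi_i\to-\theta_j$. The layers $X_{\chi_i}$ have potentials $-\chi_i\to\theta_j$.

For $j=m-1$, note that $-2\theta_m=(2/m)(-\psi)$ is $c$-concave. So Lemma~\ref{lem.smooth} gives admissible functions $\chi_i\to\theta_m$. The layers $f_{\chi_i}$ have potentials $\chi_i^c\to\theta_{m-1}$.
\end{proof}

\subsection{Exact universality}

\begin{thm}[Optimal depth]\label{thm.depth}
Let $0<\lambda\le\lambda_0$ and $\mu\in\cP$, and consider layers of step less than $\lambda$.
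\begin{enumerate}
\item[(a)] If $k\ge4$, then $k$ layers join $\mu$ to every $\nu\in\cP$ with $L(\mu,\nu)<k\lambda$. In particular, if also $k\lambda>D$, they join $\mu$ to every $\nu\in\cP$.
\item[(b)] If $k\in\{2,3\}$, then $k$ layers join $\mu$ to every $\nu$ in a weakly open and dense subset of $\{\nu\in\cP:L(\mu,\nu)<k\lambda\}$.
\item[(c)] If $k\lambda<D$, some $\nu\in\cP$ is not a weak limit of push-forwards of $\mu$ by $k$ layers.
\end{enumerate}
So if $D/\lambda>3$ is not an integer, the least depth for exact universality and the least depth for weak approximation both equal $\lceil D/\lambda\rceil$.
\end{thm}

\begin{proof}
(a) Let $\bar\sigma$ be the displacement interpolant from $\mu$ to $\nu$ at time $1-2/k$. Then
\[
L(\mu,\bar\sigma)=(1-2/k)\,L(\mu,\nu)<(k-2)\lambda .
\]
Apply Lemma~\ref{lem.approx} to $(\nu,\mu)$ with $m=k$, and invert the first two layers. This gives measures $\sigma\in\cP$, arbitrarily close to $\bar\sigma$, that are joined to $\nu$ by two layers of step less than $\lambda$. By Lemma~\ref{lem.stable}(ii) we can fix one with $L(\mu,\sigma)<(k-2)\lambda$.

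By Theorem~\ref{thm.open}, $\sigma$ has a weak neighbourhood $\mathcal U\subset\cP$ all of whose members are joined to $\nu$ by two layers of step less than $\lambda$. Now apply Lemma~\ref{lem.approx} to $(\mu,\sigma)$ with $m=k-2\ge2$. It gives $k-2$ layers that push $\mu$ into $\mathcal U$. This proves the first claim, and the second follows from \eqref{eq.LD}.

(b) The set $\{L(\mu,\cdot)<k\lambda\}$ is open by Lemma~\ref{lem.stable}(ii). The reachable targets in it form an open set by Theorem~\ref{thm.open}, and a dense one by Lemma~\ref{lem.approx}.

(c) Take two orbits at distance $D$, and let $U,U'$ be their open neighbourhoods of radius $(D-k\lambda)/2$. A stack of $k$ layers maps $U$ into the closed set $\M\setminus U'$. So every push-forward, and every weak limit of push-forwards, gives that set mass at least $\mu(U)>0$. Choose $\nu\in\cP$ that gives it less.
\end{proof}

The theorem carries over to trainable models. Let $\mathcal F$ be any family of smooth invariant functions, such as invariant networks, that is $C^2$-dense among all such functions.

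\begin{cor}
Let $\lambda\le\lambda_0$, $k\ge4$ and $k\lambda>D$. For all $\mu,\nu\in\cP$ there are stacks of $k$ layers $f_{\psi_i}$, with $\psi_i\in\mathcal F$ and steps less than $\lambda$, whose output densities $q$ satisfy $\max|\ln q-\ln\rho_\nu|\to0$. In particular, at fixed depth, both KL divergences tend to zero and the relative effective sample size tends to one.
\end{cor}

\begin{proof}
Approximate the functions $\psi_i$ of an exact stack in $C^2$. Admissibility and the step bound are open conditions. The density of $(X_{\psi_1}\circ\dots\circ X_{\psi_k})^*\mu$ depends continuously on $(\psi_i)$, as a map from $C^2$ to $C^0$.
\end{proof}

\subsection{Targets on \texorpdfstring{$\M^N$}{products}}

The diameter of $\M^N$ grows like $\sqrt N$. If the step is measured in each factor separately, the depth does not grow at all.

\begin{cor}\label{cor.product}
Let $\lambda\le\lambda_0(\M)$. For every $N$ and every closed group of isometries of $\M^N$, any two invariant smooth positive densities on $\M^N$ are joined by $\lfloor\diam(\M)/\lambda\rfloor+3$ layers, each of which moves every coordinate by less than $\lambda$.
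\end{cor}

\begin{proof}
Repeat Lemmas~\ref{lem.smooth} and~\ref{lem.approx} with $\Lip\theta$ replaced by the largest Lipschitz constant of $\theta$ in a single factor. This constant is at most $\diam\M$ for every $c$-concave function. Moving one coordinate at a time shows that \eqref{eq.lip} holds in each factor, and that the $c$-transform does not increase the constant. Convolution increases it by $O(r)$. The injectivity domain is the product of those of the factors and $\nabla^2c$ is block diagonal, so both Hessian comparisons are unchanged.

Therefore $\lfloor\diam(\M)/\lambda\rfloor+1$ such layers push $\mu$ into any weak neighbourhood of $\nu$. Theorem~\ref{thm.open}, applied to $(\nu,\nu)$ and two identity layers, supplies the last two.
\end{proof}

\subsection{Lower bounds for unrestricted steps}

In this subsection $G$ is trivial and no bound is placed on the step. First, Theorem~\ref{thm.open} needs two layers. The proof is a localised form of Loeper's example \cite{Loe09}.

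\begin{prop}\label{prop.one}
Suppose that some sectional curvature is negative. Then every weak neighbourhood of every $\mu\in\cP$ contains a $\nu\in\cP$ that is not a weak limit of push-forwards of $\mu$ by one layer.
\end{prop}

\begin{proof}
Let $\xi,\eta\in T_x\M$ be orthonormal and span a plane of curvature $K_0<0$. For small $r>0$ put $y_\pm=\exp_x(\pm r\eta)$. Then $\nabla_x^2c(x,y_\pm)(\xi,\xi)=1-K_0r^2/3+O(r^3)>1$. The function
\[
\theta=\min\{0,\ c(\cdot,y_+)-r^2,\ c(\cdot,y_-)-r^2\}
\]
is $c$-concave, and $\beta=(T_\theta)_\#\mu$ satisfies $W_1(\mu,\beta)\le\sqrt2\,r$. It suffices to show that $\beta$ is outside the closure of the one-layer push-forwards, since nearby elements of $\cP$ are then outside it too.

Suppose otherwise. By Lemma~\ref{lem.stable}(ii), $\theta$ is a uniform limit of smooth $c$-concave functions $\theta_j$. Near $x$, $\theta$ is at most the average of the last two functions in its definition. This average equals $\theta$ at $x$ and has zero gradient there. So $\theta-Cd(x,\cdot)^2$ has a strict local maximum at $x$ for large $C$. Hence there are $x_j\to x$ with $\nabla\theta_j(x_j)\to0$, and in the limit $x\in\partial\theta(x)$. This gives $\theta(\exp_xh\xi)-\theta(x)\le h^2/2$. For small $h$, that contradicts $\nabla_x^2c(x,y_\pm)(\xi,\xi)>1$.
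\end{proof}

Second, no single depth works for all manifolds, because topology can force every layer to have a short step.

\begin{prop}\label{prop.handles}
There are closed hyperbolic surfaces $\Sigma_N$ with $\diam\Sigma_N\to\infty$ on which the least universal depth, exact or approximate, lies between two fixed positive multiples of $\diam\Sigma_N$.
\end{prop}

\begin{proof}
Take a hyperbolic surface of genus two and loops $a,b$ with intersection number one. Cut it along a non-separating closed geodesic disjoint from $a$ and $b$, and let $R$ be the diameter of the resulting piece. Glue $N$ copies in a cycle to get $\Sigma_N$. These are covers of one surface, so $\lambda_0$ is bounded below and Theorem~\ref{thm.depth} gives the upper bound.

A layer $f$ is homotopic to the identity, so in each copy $f(a)$ meets $b$. Each copy thus contains a point $x'$ together with $f(x')$. Given $x$, let $l=d(x,f(x))$, and take $x'$ in a copy that contains a midpoint of $x$ and $f(x)$. The minimising property in Lemma~\ref{lem.layer}, applied at $x$ and at $x'$, gives
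\[
l^2+d(x',f(x'))^2\le d(x,f(x'))^2+d(x',f(x))^2\le2(l/2+R)^2 .
\]
So every layer has step less than $5R$. The argument for Theorem~\ref{thm.depth}(c) gives the lower bound.
\end{proof}

\subsection{Targets on nearly flat tori}

On some manifolds two layers reach all densities, although one layer does not.

\begin{thm}\label{thm.torus}
Every flat metric on $\R^n/\Gamma$ has a $C^\infty$ neighbourhood of metrics for which, for any closed group $G$ of isometries, any two elements of $\cP$ are joined by two layers. If the metric is not flat and $G$ is trivial, one layer is not universal, even approximately.
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem.continuity} with $\psi=\chi=0$ and $\varepsilon=1$, along the segment from $(\mu,\mu)$ to $(\mu,\nu)$. The flat injectivity domain is
\[
V=\{v:\ |v\cdot\gamma|<\half|\gamma|^2\text{ for all }\gamma\in\Gamma\setminus\{0\}\}.
\]
Identify $r$ with the coordinates of its dual covector, and let $\Omega=\{|t|<R,\ r\in\frac34V\}$. Here $R$ is so large that every mean-zero function with differential in $V$ satisfies $|s|<R$.

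For the flat metric and small $\kappa$, we have $\overline\Omega\subset\cJ_0$, $E=\Id$, $p=\Phi'(t)r$ and $\Phi(t)=a-\half|p|^2$. Hence $S=(1+\Phi'(t))\Id+\kappa\,r\otimes r$, and
\[
\cA=\Id-S^{-1}=\half\Id+\frac\kappa4\Big[\big(a-\half|p|^2\big)\Id+p\otimes p\Big]+O(\kappa^2),
\]
with the remainder measured in $C^2$. The quantity in \eqref{eq.MTW} equals $-\kappa/4+O(\kappa^2)$. So $\overline\Omega$ consists of regular jets for small $\kappa>0$. For each such $\kappa$ this remains true for nearby metrics. Indeed, compact subsets of the injectivity domain stay inside it, and $c$ varies continuously in $C^\infty$ over them.

Now let $s$ be a solution with jets in $\overline\Omega$. If $\kappa$ is small and the metric is close to flat, the inequalities $A>0$ and $B>0$ bound the coordinate Hessian of $s$ by $5/4$ in operator norm. These choices do not depend on the densities. For $\gamma\in\Gamma\setminus\{0\}$, the function $h\mapsto ds_{z+h\gamma}(\gamma)$ has period one, mean zero and Lipschitz constant at most $\frac54|\gamma|^2$. Its absolute value is therefore at most $\frac5{16}|\gamma|^2<\frac38|\gamma|^2$. So the jets of $s$ lie in $\Omega$, and Lemma~\ref{lem.continuity} applies.

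By Bochner's theorem, a metric of non-negative curvature on a torus is flat. The last claim thus follows from Proposition~\ref{prop.one}.
\end{proof}

\section{Discussion}

Curvature can obstruct a single smooth optimal transport layer at arbitrarily small scales. With two layers this local obstruction disappears. What remains is the distance that mass has to travel in the orbit space, and for short steps this determines the depth. Stacks of smooth equivariant IRCPMs are therefore exactly universal on every closed manifold, at a depth that does not grow as the target becomes more concentrated or more multi-modal.

The results are about representation. They do not bound the size of a network for $\psi$ or the cost of training it, and the neighbourhood in Theorem~\ref{thm.open} comes from a compactness argument. The conditioning of the layers must depend on the target. Indeed, if $\nabla\psi$ and $\nabla^2\psi$ are both bounded as in \cite[Lemma~4]{RR21}, each layer increases the maximum of the density by a bounded factor, so no fixed depth can be universal.

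We leave two main questions open. The first is whether Theorem~\ref{thm.depth}(a) holds for $k=2$ and $k=3$, where we obtain only an open dense set of targets. The second is whether a bounded depth suffices when all layers share the same parameters, as they do in the experiments on the sphere in \cite{RR21}.

\end{document}
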